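# Convergence of the Iterates of Coordinate Search is Undecidable on a Fixed Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an example of Audet, coordinate search oscillates forever because one variable changes sign whenever the step size is halved. We show that this mechanism can drive an arbitrary computation. We consider coordinate search with simple decrease, halving and no expansion, in exact arithmetic. We construct one convex, twice continuously differentiable, piecewise polynomial function on $\mathbb{R}^{16}$, with compact level sets, on which the method simulates a universal machine. The initial data contain the program. The simulation works for every choice among improving trial points, and for all starting points in a cube of side $\Delta_0$ except a fraction at most $4\Delta_0$, where $\Delta_0$ is any sufficiently small initial step size. For every computable polling rule, deciding from rational initial data whether the iterates converge is $\Pi^0_3$-complete, and the limit can be noncomputable. On two nonconvex variants, it is undecidable whether the limit is a local minimizer and, under opportunistic polling, whether the gradients tend to zero.

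**Key words**

Pattern search algorithms, coordinate search, convergence analysis, convex optimization, undecidability.

## 1 Introduction

This paper concerns the minimization of a smooth function $f:\mathbb{R}^n\to\mathbb{R}$ with compact level sets by *coordinate search*, the simplest of the pattern search methods of Torczon [16].

Iteration $k$ starts from a point $z_k$ and a step size $\Delta_k>0$. Its $2n$ trial points are obtained by adding $\pm\Delta_k$ to one coordinate of $z_k$. If some trial point has a smaller value than $z_k$, the iteration is *successful*: $z_{k+1}$ is any such point and $\Delta_{k+1}=\Delta_k$. Otherwise it is *unsuccessful*: $z_{k+1}=z_k$ and $\Delta_{k+1}=\Delta_k/2$. We call any resulting sequence a *run*, and a way of choosing among improving points a *polling rule*. Arithmetic is exact.

Torczon proves that $\liminf_k|\nabla f(z_k)|=0$, and that the gradients tend to zero if the best trial point is always chosen. Audet [3, 4] marks the limits of this theory. The three examples of [3] show that pattern search may stop at a stationary point that is not a minimizer, may accumulate at a nonstationary point, and may have infinitely many accumulation points even when the best trial point is chosen.

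The third example has two variables. At unsuccessful iterations, one of them equals $\pm\Delta_k/3$, with alternating signs. Its sign decides in which direction the other variable is pushed. The first variable is thus a clock, which never stops although the objective value only decreases. We ask what else this clock can drive, and whether one can tell from the initial data which of the three phenomena will occur.

The clock can drive any computation. Sections 2 and 3 construct a fixed convex $C^2$ function on which coordinate search runs a universal machine. The function is *piecewise polynomial*, meaning here that it has finitely many pieces, and that the pieces and their regions are given by polynomials with rational coefficients. The simulation holds for every polling rule and for most starting points in a small cube.

Section 4 deduces that convergence of the iterates is undecidable, and finds its exact place in the arithmetical hierarchy. It also shows that one function of $3m+13$ variables reproduces the accumulation set of every computable sequence in $[0,1]^m$ with vanishing increments. Section 5 shows that the other two phenomena are undecidable on fixed nonconvex functions, the nonstationary one under opportunistic polling.

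Nonconvergent iterates are known for other methods. Powell [13] gives examples for exact coordinate minimization. Bolte and Pauwels [6] give smooth convex examples for several methods, by interpolating infinitely many prescribed level sets. On analytic or semialgebraic functions, bounded descent sequences converge under sufficient decrease conditions [1, 2]. Our function is both convex and semialgebraic, and coordinate search does not impose those conditions.

Computability has also been studied in optimization. Boche, Pohl and Poor [5] show that block Gauss–Seidel iterations on computable, separately convex functions need not approximate a minimizer effectively. Chatziafratis, Roughgarden and Wang [8] encode space-bounded computations in online gradient descent. We know of no earlier undecidability result for pattern search.

Simulating machines by dynamical systems is classical; see Moore [12]. We borrow from Branicky [7] the use of two registers that update each other alternately. Simulations that tolerate errors appear in [10]. The difficulty here is to obtain both the clock and the memory from strict descent on one convex function, without controlling the polling rule or the exact position of the mesh.

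Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the maximum norm, $y_+=\max(y,0)$ and $y_-=(-y)_+$. An integer $m\ge1$ is fixed. The letter $C$ denotes constants that do not depend on the program, the initial data or the run.

## 2 A convex function containing a universal machine

A *program* is an algorithm that runs forever and occasionally issues one of the commands
$$b:=b+1,\qquad a_i:=a_i+1,\qquad a_i:=a_i-1\qquad(1\le i\le m).$$
Initially $b=1$ and $a=0$. We require that $0\le a_i\le b$ at all times.

We use Minsky's theorem [11, Chapter 14]: every Turing machine can be simulated step by step by a machine with finitely many states and two nonnegative integer counters, which it can increment, decrement and test for zero. The input is coded, computably, in the initial value of the first counter.

Apply this to a universal Turing machine with the commands attached to designated states. We obtain one fixed machine with configurations
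$$c=(q,r_1,r_2,b,a)\in\mathbb{Z}^{m+4},$$
where $q$ is the state and $r_1,r_2$ are the counters. The *type* $\kappa(c)$ records $q$ and which of $r_1,r_2$ are zero. There are finitely many types. A step replaces $c$ by $c+\delta_{\kappa(c)}$, where the integer vector $\delta_\kappa$ updates $q$ and changes at most one other entry, by one unit.

From a program one can compute an integer $e\ge0$ such that the machine executes the program when started at $c_0=(0,e,0,1,0)$. Let $c_t$ be the configuration after $t$ steps, and let $a_t,b_t$ be its last entries. The *output* is $P_t=a_t/b_t\in[0,1]^m$. With $\mu_t=e+t+1$,
$$\|c_t\|\le C\mu_t,\qquad 1\le b_{t-1}\le b_t\le t+1,\qquad \|P_t-P_{t-1}\|\le 1/b_t. \tag{1}$$

A *register* is a vector $s\in\mathbb{R}^d$, where $d=m+6$. If $s_1>0$, its *content* is
$$c(s)=(s_2,\dots,s_{d-1})/s_1 .$$
The last coordinate serves to cancel the checksum
$$L(s)=s_1+2s_2+\dots+d\,s_d .$$

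For each type $\kappa$, define a linear map $R_\kappa$ on $\mathbb{R}^d$. The first $d-1$ coordinates of $R_\kappa s$ are
$$\tfrac34\big(s_1,\ (s_2,\dots,s_{d-1})+s_1\delta_\kappa\big),$$
and the last is determined by $L(R_\kappa s)=0$. Thus $c(R_\kappa s)=c(s)+\delta_\kappa$.

For a type $\kappa$ with state $q$, let
$$\chi_\kappa(s)=\big(s_2-(q-\tfrac12)s_1\big)_+^3\,\big((q+\tfrac12)s_1-s_2\big)_+^3\,\big(\pm(s_3-\tfrac12s_1)\big)_+^3\,\big(\pm(s_4-\tfrac12s_1)\big)_+^3 .$$
Each sign is negative if $\kappa$ declares the corresponding counter zero, and positive otherwise. If $s_1>0$ and $\|c(s)-c\|<\frac12$ for a configuration $c$, then $\chi_\kappa(s)$ is positive for $\kappa=\kappa(c)$ and zero for all other types.

For $x\in\mathbb{R}^m$ and registers $w,s$, put
$$H(x,w,s)=\sum_\kappa\chi_\kappa(s)^2\,|w-R_\kappa s|^2+\sum_{i=1}^m s_5^2\,(s_5x_i-s_{5+i})^2+M|s|^2 .$$
The variables of the objective function are $z=(x,y,u,v)\in\mathbb{R}^m\times\mathbb{R}\times\mathbb{R}^d\times\mathbb{R}^d$, so $n=3m+13$. Define
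$$\begin{aligned}f(z)=\Gamma y^2&+y_+^4L(v)^2+y_+^7H(x,u,v)\\&+y_-^4L(u)^2+y_-^7H(x,v,u)+\Lambda\big(|z|^2-9n\big)_+^N .\end{aligned}\tag{2}$$

**Proposition 2.1** *There are positive integers $M,\Gamma,\Lambda$ and $N\ge3$ for which $f$ is a convex, $C^2$, piecewise polynomial function with compact level sets.*

**Proof:** The function is $C^2$ because every positive part is raised to a power of at least three. All its terms are nonnegative and the last is coercive. It remains to obtain convexity.

First work on the ball $|z|^2\le9n+1$. Primes denote derivatives along a fixed direction, whose components along $s$ and $y$ are $\nu$ and $\eta$.

Apart from $M|s|^2$, the function $H$ is a finite sum of squares $\phi^2$ with $\phi=g(s)\omega-G(s)$. Here $\omega$ is a coordinate of $w$ or $x$, the functions $g,G$ are $C^2$, and $g$ is either $\chi_\kappa$ or $s_5^2$. In the first case $|\phi|\le Cg$. In the second, $|\phi|\le C|s_5|$ and $|\nabla g|=2|s_5|$. In both cases,
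$$|\phi|\,|\nabla g|\le Cg .$$
Let $\xi$ be the component of the direction along $\omega$. Then $\phi'=g\xi+O(|\nu|)$ and $\phi''=2g'\xi+O(|\nu|^2)$. Hence
$$(\phi^2)''\ge g^2\xi^2-Cg|\xi||\nu|-C|\nu|^2\ge\tfrac12g^2\xi^2-C|\nu|^2,\qquad |(\phi^2)'|\le C(g|\xi|+|\nu|).$$
Fix $M$ so large that $H''\ge\frac12\sum g^2\xi^2+|\nu|^2$, where the sum runs over the squares. Then $E=H$ satisfies $(E')^2\le CE''$. So does $E=L(s)^2$.

For either choice of $E$, for $p\in\{4,7\}$ and for $y>0$, we use $E\ge0$ to get
$$(y^pE)''\ge y^pE''-2py^{p-1}|\eta||E'|\ge-Cy^{p-2}\eta^2\ge-C\eta^2 .$$
The case $y<0$ is symmetric, and the case $y=0$ follows by continuity. Let $f_0$ be $f$ without its last term. For large $\Gamma$, the Hessian of $f_0$ is therefore positive semidefinite on the ball.

The last term of $f$ is convex everywhere. Outside the ball, its Hessian is at least
$$2N\Lambda\big(|z|^2/(9n+1)\big)^{N-1}I,$$
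while the Hessian of $f_0$ has norm at most $C|z|^D$ for some $D$. Choose $N\ge3$ with $2N-2\ge D$, and then take $\Lambda$ large. ■

These integers are fixed from now on. The minimum of $f$ is zero, and it is attained where $y=0$ and $|z|^2\le9n$.

## 3 Simulation of the machine by coordinate search

Given a program with code $e$, set
$$\sigma_0=\frac1{K(e+1)},\qquad \sigma_t=\left(\tfrac34\right)^t\sigma_0,\qquad \Delta^*=\sigma_0^2 .$$
Here $K$ is a large integer, chosen after all other constants and independently of the program. Let $V^0$ be the register with $V^0_1=\sigma_0$, $c(V^0)=c_0$ and $L(V^0)=0$. Put $z^*=(0,0,V^0,V^0)$.

Write $h_\ell=2^{-\ell}\Delta_0$. The initial data $(z_0,\Delta_0)$ are *admissible* for the program if $0<\Delta_0\le\Delta^*$, $\|z_0-z^*\|\le\Delta_0/2$, and the $y$-coordinate $y_0$ of $z_0$ satisfies
$$\operatorname{dist}(2y_0,h_\ell\mathbb{Z})\ge h_\ell^2\qquad\text{for all }\ell\ge0. \tag{3}$$
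The $\ell$-th inequality excludes a fraction at most $2h_\ell$ of the cube $\|z_0-z^*\|\le\Delta_0/2$. Together they exclude a fraction at most $4\Delta_0$. The value $y_0=\Delta_0/3$ satisfies (3), so rational admissible data can be computed from the program.

We group the iterates in two ways. *Level* $\ell$ consists of those with $\Delta_k=h_\ell$. It is finite, because its iterates are distinct points of a translated lattice in a compact set. It ends with an unsuccessful iteration. A *cycle* is a maximal string of consecutive iterates with the same value of $y$. Cycles are numbered from zero.

When $y>0$, we call $s=v$ the *source* and $w=u$ the *target*. When $y<0$, the roles are exchanged. In each cycle, the term $L(s)^2$ forms a diagonal valley in which the source stalls. The target meanwhile descends to the next configuration, and $x$ descends to the current output. Table 1 shows the first cycles when $y_0=\Delta_0/3$.

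| Cycle | $y$ | Source holds | Target receives | $x$ approaches |
|---|---|---|---|---|
| 0 | $\Delta_0/3$ | $c(v)\approx c_0$ | $c(u)\approx c_1$ | $P_0$ |
| 1 | $-\Delta_0/6$ | $c(u)\approx c_1$ | $c(v)\approx c_2$ | $P_1$ |
| 2 | $\Delta_0/12$ | $c(v)\approx c_2$ | $c(u)\approx c_3$ | $P_2$ |

Table 1: The first three cycles

**Proposition 3.1** *If $K$ is large enough, every run from admissible data has infinitely many cycles and the following properties.*

*(a) The variables $y,u,v$ tend to zero.*

*(b) Cycle $t$ contains at least one unsuccessful iteration, and $\|x-P_t\|\le1/(10b_t)$ at each of them.*

*(c) Throughout cycle $t\ge1$, each $x_i$ is within $1/(10b_{t-1})$ of the interval with endpoints $P_{t-1,i}$ and $P_{t,i}$.*

**Proof:** Let $k^*\le\infty$ be the first index with $\|z_{k^*}\|>2$. We consider only iterations $k<k^*$ and the iterates they produce. All their trial points satisfy $\|z\|\le3$. At these points the last term of (2) vanishes, and $L^2$ and $H$ are bounded by a constant. Step 5 will show that $k^*=\infty$.

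*Step 1: the clock.* By (3), the set $y_0+h_\ell\mathbb{Z}$ does not contain zero, and any two distinct points $y,\tilde y$ in it satisfy
$$|\tilde y^2-y^2|=|\tilde y-y|\,|\tilde y+y|\ge h_\ell^3 .$$
It therefore has a unique point $Y_\ell$ nearest to zero. We have $0<|Y_\ell|<h_\ell/2$ and $Y_0=y_0$.

Since $|Y_{\ell-1}|<h_\ell$, either $Y_\ell=Y_{\ell-1}$, or these two numbers differ by $h_\ell$ and have opposite signs. The second case occurs at infinitely many levels $\ell_1<\ell_2<\cdots$, because $Y_\ell\to0$ and $Y_\ell\ne0$. Set $\ell_0=0$.

Suppose that $|y|\le h_\ell$ at an iterate of level $\ell$. Then $0\le f-\Gamma y^2\le Ch_\ell^4$ at this iterate and at its trial points. For large $K$, a step in $y$ is therefore improving exactly when it reduces $|y|$. By induction, $|y|\le h_\ell$ throughout level $\ell$, and the level ends with $y=Y_\ell$. The variable $y$ moves once in each of the levels $\ell_1,\ell_2,\dots$, and at no other time.

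Thus cycle $t$ begins in level $\ell_t$, contains the unsuccessful iterations of levels $\ell_t,\dots,\ell_{t+1}-1$, and ends in level $\ell_{t+1}$. Its step sizes are at most
$$\tau_t=2^{-t}\Delta_0 .$$
Source and target are exchanged between consecutive cycles.

At an iterate with step size $h$, and at its trial points with the same $y$, we have for large $K$
$$f=\Gamma y^2+y^4\big(L(s)^2+|y|^3H(x,w,s)\big),\qquad 0\le|y|^3H\le h^2/16 . \tag{4}$$

*Step 2: the source barely moves.* A *block* consists of the iterates that share a cycle and a level. Let $h$ be its step size and let $B$ be a positive integer. We claim:

$(*)$ If $|L(s)|\le Bh$ at the start of a block, then $s$ stays within $(2B+2)h$ of its starting value during the block.

By (4) and the monotonicity of $f$, any later value of $|L(s)|$ in the block exceeds any earlier one by at most $h/4$. The values of $L(s)$ lie in one coset of $h\mathbb{Z}$, so there are at most $2B+3$ of them.

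Suppose that $L(s)$ equals $\lambda$ at two iterates of the block. Between them, $\big||L(s)|-|\lambda|\big|\le h/4$. Hence $L(s)$ takes only the value $\lambda$ and possibly one other value $\lambda'$, within $h/4$ of $-\lambda$. A step in $s_i$ changes $L(s)$ by $\pm ih$. All source steps between the two iterates therefore use the single coordinate $i=|\lambda-\lambda'|/h$, in alternating directions, and they cancel in pairs.

So $L(s)$ determines $s$ within the block, and $s$ takes at most $2B+3$ values. Successive values are at distance $h$, which proves $(*)$.

If a block begins a level $\ell\ge1$, then $(*)$ applies with $B=2$. Indeed, both steps $\pm2h$ in $s_1$ have just failed. By (4),
$$L(s)^2\le(|L(s)|-2h)^2+h^2/4,$$
and so $|L(s)|\le2h$. In such a block the source stays within $6h$ of its starting value.

*Step 3: the target and the output.* Say that $s$ *represents step $t$ with error $\varepsilon$* if
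$$s_1>0,\qquad|\log(s_1/\sigma_t)|\le\varepsilon,\qquad\|c(s)-c_t\|\le\varepsilon .$$
Assume that this holds with $\varepsilon\le1/100$, and write $R_t=R_{\kappa(c_t)}$. Then $R_ts$ represents step $t+1$ with the same error.

If $\|\tilde s-s\|\le\gamma\le\sigma_t/4$, then $\tilde s_1\ge\sigma_t/2$. It follows that $|\log(\tilde s_1/s_1)|\le2\gamma/\sigma_t$ and $\|c(\tilde s)-c(s)\|\le2\gamma(1+\|c(s)\|)/\sigma_t$. By (1), $\tilde s$ represents step $t$ with error
$$\varepsilon+C\gamma\mu_t/\sigma_t . \tag{5}$$

Now let $s$ be the source. Exactly one of the $\chi_\kappa(s)$ is nonzero. As a function of a single coordinate $w_i$ or $x_i$, the expression (4) is then a strictly convex quadratic. Its minimizer is $(R_ts)_i$ or $s_{5+i}/s_5$ respectively, and
$$\left|\frac{s_{5+i}}{s_5}-P_{t,i}\right|\le\frac{2\varepsilon}{b_t-\varepsilon}\le\frac1{20b_t}. \tag{6}$$
The symmetry of a quadratic gives the following fact, for step size $h$.

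$(**)$ A successful step in one of these coordinates ends between its previous value and the minimizer, or within $h/2$ of the minimizer. At an unsuccessful iteration, the coordinate is within $h/2$ of the minimizer.

*Step 4: induction on the cycles.* Let $\rho$ be the largest operator norm of the maps $R_\kappa$ for $\|\cdot\|$, and fix an integer $A\ge6\rho+1$. Put $A'=A+2d^2A+8$. Let $C_1=CA'$, with $C$ as in (5). Define $\varepsilon_{-1}=0$ and
$$\varepsilon_t=C_1\sum_{j=0}^t\frac{\tau_j\mu_j}{\sigma_j}\le\frac{C_1}{K}\sum_{j\ge0}(j+1)\left(\tfrac23\right)^j=\frac{9C_1}{K}.$$
For large $K$, we have $\varepsilon_t\le1/100$ and $A'\tau_t\le\sigma_t/4$ for all $t$. We prove:

$(I_t)$ At the start of cycle $t$, the source is within $Ah_{\ell_t}$ of a register $V^t$ that represents step $t$ with error $\varepsilon_{t-1}$ and satisfies $L(V^t)=0$.

Admissibility gives $(I_0)$, whatever the sign of $y_0$. Assume $(I_t)$. In the first block of cycle $t$, we can apply $(*)$ with $B=d^2A$. Every later block of the cycle begins a level. So throughout the cycle,
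$$\|s-V^t\|\le(A+2d^2A+2)h_{\ell_t}+6\sum_{\ell>\ell_t}h_\ell\le A'\tau_t . \tag{7}$$
By (5), the source represents step $t$ with error $\varepsilon_t$ during the whole cycle. Step 3 therefore applies throughout it.

Let $h=h_{\ell_{t+1}}$. Let $\bar s$ be the source at the unsuccessful iteration that ends level $\ell_{t+1}-1$, and set $V^{t+1}=R_t\bar s$. This register represents step $t+1$ with error $\varepsilon_t$, and its checksum is zero. That iteration has step size $2h$, so $(**)$ gives $\|w-V^{t+1}\|\le h$ there.

One block of the cycle remains. During it $\|s-\bar s\|\le6h$, and hence $\|R_ts-V^{t+1}\|\le6\rho h$. By $(**)$, the target stays within $(6\rho+1)h\le Ah$ of $V^{t+1}$. When $y$ changes sign, the target becomes the source. This proves $(I_{t+1})$.

*Step 5: conclusion.* The first $d-1$ coordinates of $V^t$ are bounded by $C\sigma_t\mu_t$. So is the last, because $L(V^t)=0$. By (7), a bound of the same form holds for $s$ and $R_ts$ in cycle $t$. The target starts at the last source of the preceding cycle, or near $V^0$ if $t=0$. By $(**)$, throughout cycle $t$,
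$$\|u\|,\|v\|\le C\sigma_t\mu_t\le\frac CK(t+1)\left(\tfrac34\right)^t .$$
This bound tends to zero, and it is at most one for large $K$. Together with Step 1, it proves (a).

For large $K$, (1) gives $\tau_t\le1/(20b_t)$. Property (b) then follows from (6) and $(**)$. These also show that once $x_i$ is within $1/(10b_t)$ of $P_{t,i}$, it stays so until cycle $t$ ends. Hence cycle $t\ge1$ starts with $\|x-P_{t-1}\|\le1/(10b_{t-1})$, and (6) and $(**)$ give (c). In cycle 0, $x$ stays within $1/10$ of $P_0=0$.

Every iterate considered thus satisfies $\|z_k\|\le11/10$. Therefore $k^*=\infty$. ■

No error is ever corrected in this simulation. The registers shrink like $(3/4)^t$, while the mesh shrinks at least like $2^{-t}$, so the relative errors are summable.

## 4 Accumulation points and undecidability of convergence

We first use the output $x$ to follow a prescribed sequence.

**Theorem 4.1** *Let $f$ be the convex function (2) on $\mathbb{R}^{3m+13}$. Let an algorithm produce rational points $p_1,p_2,\dots$ in $[0,1]^m$ with $p_{j+1}-p_j\to0$, and let $\Omega$ be their set of accumulation points. From the algorithm one can compute a rational point $z^*$ and a rational $\Delta^*>0$ with the following property.*

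*Let $0<\Delta_0\le\Delta^*$. For all $z_0$ in the cube $\|z_0-z^*\|\le\Delta_0/2$, except a set of relative measure at most $4\Delta_0$, every run of coordinate search from $(z_0,\Delta_0)$ has accumulation set $\Omega\times\{0\}$.*

**Proof:** Consider the following program. At stage $j\ge1$, it computes $p_j$, increments $b$ to $j$ if $j\ge2$, and moves each $a_i$ monotonically by unit steps to $\lfloor jp_{j,i}\rfloor$.

Each value $j$ is taken by $b_t$ for a finite nonempty set of times $t$. While $b_t=j\ge2$, the entry $a_i$ lies between $\lfloor(j-1)p_{j-1,i}\rfloor$ and $\lfloor jp_{j,i}\rfloor$. Therefore
$$\|P_t-p_j\|\le\|p_j-p_{j-1}\|+2/j,$$
and $(P_t)$ has accumulation set $\Omega$.

Take any admissible data for this program. By Proposition 3.1(c) and (1), throughout cycle $t\ge1$,
$$\|x-P_t\|\le\frac1{b_t}+\frac1{10b_{t-1}},$$
which tends to zero. The other variables tend to zero by Proposition 3.1(a). The inadmissible points fill a fraction at most $4\Delta_0$ of the cube. ■

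For example, take $m=2$ and let $(p_j)$ sweep back and forth along finer and finer rational approximations of the Koch curve. The accumulation set is then that curve, although the objective is convex and semialgebraic.

For rational initial data and computable polling rules, the class of sets in Theorem 4.1 cannot be enlarged. Any such run is itself a computable sequence of rational points with vanishing increments.

Recall that a set is $\Pi^0_3$ if membership can be written as $\forall i\,\exists j\,\forall k$ followed by a decidable condition. It is $\Pi^0_3$-*complete* if, in addition, every $\Pi^0_3$ set reduces to it by a computable map. Such a set is undecidable even with an oracle for the halting problem [14].

**Theorem 4.2** *Let $f$ be the convex function (2) with $m=1$, so that $n=16$.*

*(i) For every computable polling rule, the set of rational pairs $(z_0,\Delta_0)$ from which the iterates converge is $\Pi^0_3$-complete.*

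*(ii) There is a rational pair $(z_0,\Delta_0)$ from which all runs converge to the same noncomputable point.*

**Proof:** (i) The iterates are rational and can be computed from $(z_0,\Delta_0)$. They converge exactly when
$$\forall i\ \exists j\ \forall k\ge j:\quad\|z_k-z_j\|\le2^{-i}.$$
So the set is $\Pi^0_3$.

Let $S\subseteq\mathbb{N}$ be any $\Pi^0_3$ set. Finiteness of computably enumerable sets is $\Sigma^0_2$-complete [14, Chapter IV]. Hence there is a decidable relation $Q$ such that $r\in S$ exactly when, for every $i$, only finitely many $j$ satisfy $Q(r,i,j)$.

Given $r$, build a sequence in $[0,1]$ by enumerating the pairs $(i,j)\in\mathbb{N}^2$. At the $l$-th pair, $l\ge1$, append the term $0$. If $Q(r,i,j)$ holds, also append an excursion from $0$ to $2^{-i}$ and back, with steps of length $2^{-i}/l$. The increments of this sequence tend to zero.

If $r\in S$, each height occurs finitely often, and the sequence converges to zero. Otherwise it accumulates at both $0$ and some $2^{-i}$. Compute rational admissible data for the corresponding program in the proof of Theorem 4.1. The iterates converge exactly when $r\in S$.

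(ii) We use Specker's sequence [15]. Let $p_j$ be the sum of $2^{-i}$ over those $i\in\{1,\dots,j\}$ for which the $i$-th Turing machine halts on empty input within $j$ steps. The sequence is nondecreasing and bounded. Its limit encodes the halting problem and is not computable. Apply Theorem 4.1, again with rational admissible data. ■

Both theorems cover the rule that takes the best trial point, and so they hold under Torczon's stronger assumptions.

Part (ii) also limits the use of the step size as an error estimate. Near a nondegenerate minimizer, the distance to the minimizer at unsuccessful iterations is $O(\Delta_k)$ [9]. In part (ii), the distance to the *set* of minimizers is $|y|\le\Delta_k$. Yet for a computable polling rule, no computable function of $\Delta_k$ that tends to zero bounds the distance to the limit. Such a bound would make the limit computable.

## 5 Undecidability of second order optimality and of stationarity

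The other two phenomena of [3] cannot occur on a smooth convex function with compact level sets. We obtain them by adding variables to the function $f$ with $m=1$. As in the first example of [3], the new variables start at zero and never move. The results of this section therefore concern starting points in a subspace.

Let $\psi(x)=\big((4x-1)(3-4x)\big)_+^3$. This function vanishes outside $[\frac14,\frac34]$, and $\psi(\frac12)=1$. Define
$$F(z,\alpha,\beta)=f(z)+\alpha^2+\beta^2+3x\alpha\beta+\alpha^4+\beta^4\qquad\text{on }\mathbb{R}^{18},$$
$$G(z,\alpha)=f(z)+\alpha^2-\psi(x)\alpha\qquad\text{on }\mathbb{R}^{17}.$$
Both functions are $C^2$ and piecewise polynomial. They have compact level sets, because $f$ grows at least like $|z|^6$, $\psi$ is bounded, and $3|x\alpha\beta|\le\frac94x^2+\frac12(\alpha^4+\beta^4)$.

**Theorem 5.1** *From a Turing machine $T$, run on empty input, one can compute rational initial data for $F$ and for $G$ with the following properties.*

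*(i) Every run on $F$ converges. If $T$ does not halt, the limit is a local minimizer. If $T$ halts, the Hessian at the limit has a negative eigenvalue.*

*(ii) Suppose that the search on $G$ accepts the first improving point and examines the two steps in $\alpha$ last. Then the gradients at the iterates tend to zero if and only if $T$ halts.*

*Hence neither local optimality of the limit on $F$, nor convergence of the gradients to zero on $G$, is decidable from the initial data.*

**Proof:** (i) Let $p_j=1$ if $T$ halts within $j$ steps, and $p_j=0$ otherwise. Take rational admissible data for this sequence, together with $\alpha=\beta=0$. A step in $\alpha$ or $\beta$ raises $F$ by $\Delta_k^2+\Delta_k^4$. These variables therefore stay at zero, and the others follow a run on $f$.

By Theorem 4.1, the iterates converge. The limit has $x=1$ if $T$ halts and $x=0$ otherwise, and its other coordinates vanish. We have $F\ge0$ wherever $|x|\le\frac23$, so the origin is a local minimizer. At $x=1$, the Hessian block in $(\alpha,\beta)$ is $\begin{pmatrix}2&3\\3&2\end{pmatrix}$, which is indefinite.

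(ii) Consider the program that keeps $b=1$, simulates $T$, and switches $a$ between $0$ and $1$ after each step of $T$. If $T$ halts, it issues no further commands. Take rational admissible data for it, together with $\alpha=0$.

While $\alpha=0$, the other variables follow a run on $f$. The steps in $\alpha$ are examined only at iterations that are unsuccessful for $f$. By Proposition 3.1(b), $x$ is then within $\frac1{10}$ of $0$ or $1$. Thus $\psi(x)=0$, and both steps raise $G$ by $\Delta_k^2$. So $\alpha$ stays at zero, and the gradient of $G$ at each iterate is $(\nabla f(z),-\psi(x))$.

The first component tends to zero, because the iterates are bounded and all their accumulation points minimize $f$. If $T$ halts, $P_t$ is eventually constant. Proposition 3.1(c) then shows that $\psi(x)$ is eventually zero.

If $T$ does not halt, $x$ crosses $\frac12$ infinitely often, with steps that tend to zero. The point with $x=\frac12$ and all other coordinates zero is then an accumulation point, and $\partial G/\partial\alpha=-1$ there. ■

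We have not tried to minimize the dimensions. The proofs concern halving without expansion, and we make no claim for other step size rules.
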